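# The assignment problem can be solved with a nearly linear number of forward and reverse bids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many bids are needed to solve an $n\times n$ assignment problem with integer benefits of magnitude at most $C$. In a forward bid a person names a best object, and its value, at prices chosen for that bid. In a reverse bid an object names a best person in the same way. We give a deterministic polynomial-time algorithm that finds an optimal assignment with $O(n\log^8 n\,\log(nC))$ bids of the two kinds. This is optimal up to logarithmic factors. The best published bound known to us is $O(n^{3/2})$, even for unweighted matching. We also give a randomized version in which any number of processors compute bids from arbitrarily outdated prices. Provided that updates of the shared data are atomic and that the schedule does not depend on unreported random choices, its expected number of bids is $O(n\log^{10}n\,\log(nC))$.

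*Keywords.* Assignment problem; auction algorithm; reverse auction; demand queries; asynchronous computation; cutting planes.

## 1. Introduction

In the assignment problem, $n$ persons are to be matched with $n$ objects so that the sum of the benefits $a_{ij}$ of the matched pairs is as large as possible. The auction algorithm [3] examines the benefits through one basic operation: a person scans the admissible objects and finds the best one at given prices. Reverse auction [5] adds the symmetric operation, in which an object finds its best person. We call these operations *forward* and *reverse bids*.

Bertsekas and Castañon [4] found that these scans account for much of the running time. They compared ways of sharing them among processors, and proved that the algorithm remains valid when bids are computed from outdated prices. They also saw that outdated information has a cost, since it nearly doubled the number of bids in one implementation. Their work leaves two basic questions. How many bids does the problem itself require? Must this number grow when many processors bid asynchronously?

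In this paper we answer both questions up to logarithmic factors, for algorithms that use both kinds of bids and may quote different prices to different bidders. A polylogarithmic number of bids per person and object suffices on average (Proposition 1). The same holds in expectation for any number of processors and unbounded delays, under the assumptions on atomic updates and scheduling given in Section 4 (Proposition 2). The computation that selects the prices takes polynomial time. We do not claim that this time is nearly linear.

For comparison, the auction algorithm with $\epsilon$-scaling makes $O(n^2\log(nC))$ bids [3]. Nisan [11] proposed forward bids, under the name demand queries, as a model that captures most matching algorithms. He showed that $O(n^{3/2})$ of them suffice for unweighted matching and asked whether this can be improved. We know of no better published bound when reverse bids are also allowed. Our result does not settle his question for forward bids alone, except for symmetric problems, where the two kinds of bids coincide. Approximate matching, and matching with few rounds of bids, are treated in [2,9,11].

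The closest earlier work is that of Blikstad, van den Brand, Efron, Mukhopadhyay and Nanongkai [6]. They apply a cutting plane method to the dual problem and find a maximum matching with a nearly linear number of queries. Each of their queries, however, may range over the whole graph and take $n$ bids to answer. We keep their outline, which is to choose a central dual point and look for a constraint that cuts it off. Our contribution is a center so stable that the outcome of an old bid usually remains valid long after the prices have changed.

Several ingredients have well-known origins. We add nearly tight constraints as well as violated ones, as in Vaidya's method [12]. The test for adding a constraint resembles the greedy spanner rule [1]. Refreshing data only after a significant relative change goes back to Karmarkar [8]. Weights that decay exponentially with distance are familiar from graph decompositions [10]. Lemma 5 is the classical Rademacher–Menshov argument. To our knowledge, the potential function and the stability estimate of Lemma 4 are new.

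Section 2 describes the algorithm and Section 3 bounds its number of bids. Section 4 treats the totally asynchronous version.

## 2. The algorithm

Let $n\ge2$. Persons are denoted by $i$ and objects by $j$. Together they form a set $V$ of $2n$ *nodes*. Certain pairs $(i,j)$ are admissible and have integer benefits with $|a_{ij}|\le C$, where $C\ge1$. The algorithm initially knows only $n$ and $C$.

In a *forward bid* it names a person $i$ and a rational number $r_j$ for each object. It receives an admissible $j$ that maximizes $a_{ij}-r_j$, together with the maximum, or learns that $i$ has no admissible object. Ties are broken arbitrarily. A *reverse bid* is the same with persons and objects interchanged.

We first use $n$ bids to examine the pairs $(i,i)$. Those that are not admissible are made admissible with benefit $-2nC$. An optimal assignment uses such a pair only if the original problem has no complete assignment. A bid in the extended problem costs one bid in the original problem, so we work with the extended problem from now on.

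### 2.1. Duality and $\epsilon$-scaling

Given profits $\pi_i$ and prices $p_j$, the *slack* of an admissible pair is $s_{ij}=\pi_i+p_j-a_{ij}$. Inadmissible pairs have infinite slack. Suppose that all slacks are nonnegative. Then no complete assignment has benefit above $\sum_i\pi_i+\sum_jp_j$, and a complete assignment $M$ falls short of this bound by its *gap* $\sum_{(i,j)\in M}s_{ij}$. Since the benefits are integer, a gap below 1 implies that $M$ is optimal.

A *phase* starts with nonnegative slacks and a complete assignment $M$ with known benefits and gap at most $\Delta$. It ends in the same situation with $\Delta$ replaced by $3\Delta/4$. Initially we take $\pi_i=0$, $p_j=C$, $M=\{(i,i)\}$ and $\Delta=3n^2C$. Thus $O(\log(nC))$ phases suffice.

Fix a phase and put $\epsilon=\Delta/(8n)$. A vector $x\in\mathbb R^V$ represents the profits $\pi_i-\epsilon x_i$ and the prices $p_j+\epsilon x_j$. Define

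$$b_{ij}=1+s_{ij}/\epsilon,\qquad \sigma_{ij}(x)=b_{ij}+x_j-x_i,\qquad f(x)=\sum_jx_j-\sum_ix_i .$$

The new slack of $(i,j)$ is nonnegative exactly when $\sigma_{ij}(x)\ge1$.

The algorithm keeps a set $H$ of pairs with known benefits, initially $H=M$. It chooses $x$ in the polytope

$$K(H)=\{x\in[-9n,9n]^V:\ f(x)\le-3n,\ \ \sigma_{ij}(x)\ge1\text{ for all }(i,j)\in H\}.$$

The phase ends in one of two ways.

(a) *Primal exit.* The set $H$ contains a complete assignment with gap at most $6n\epsilon=3\Delta/4$. It becomes the new $M$.

(b) *Dual exit.* A point $x\in K(H)$ is known to satisfy $\sigma_{ij}(x)>0$ for all pairs. We replace $\pi_i$ by $\pi_i-\epsilon x_i$ and $p_j$ by $p_j+\epsilon(x_j+1)$. The new slacks are $\epsilon\sigma_{ij}(x)>0$. The gap of $M$ changes by $\epsilon(f(x)+n)\le-\Delta/4$.

**Lemma 1.** *If $H\supseteq M$ and the primal exit is not available, then $K(H)$ contains a cube of side 1, which can be found in polynomial time.*

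**Proof.** Let $M'\subseteq H$ be a complete assignment with least gap $g\epsilon$, so that $6n<g\le8n$. Draw an arc $j\to i$ of length $s_{ij}/\epsilon$ for each pair in $H$, and an arc $i\to j$ of length $-s_{ij}/\epsilon$ for each pair in $M'$. By the choice of $M'$ there is no negative cycle.

Let $z_v$ be the least length of a path ending at $v$, the empty path included. Then $z\in[-8n,0]^V$ and $\sigma_{ij}(z)\ge1$ on $H$, with equality on $M'$. Hence $f(z)=-g$. Add 1 to every object coordinate of $z$. The cube of side 1 centered at the resulting point lies in $K(H)$. □

### 2.2. A metric and a potential

Put

$$\Lambda=\lceil\ln(40n)\rceil,\qquad \delta=\frac1{48\Lambda},\qquad \ell(\sigma)=\sigma\Big(2-\frac{\ln\sigma}{\Lambda}\Big).$$

For $1\le\sigma\le40n$ we have

$$\sigma\le\ell(\sigma)\le2\sigma,\qquad \ell''(\sigma)=-\frac1{\Lambda\sigma}.\tag{1}$$

Form an undirected multigraph on $V$ whose edges are the pairs in $H$ and one *dummy edge* for every two distinct nodes. For the dummy edge joining $u$ and $v$, taken in a fixed order, put $\sigma(x)=18n+1+x_v-x_u$.

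On $K(H)$, every edge $e$ will satisfy $1\le\sigma_e(x)\le40n$. This is clear for dummy edges and for pairs in $M$, and we check it below for the other pairs.

Give edge $e$ the length $\ell(\sigma_e(x))$, and let $d_{H,x}$ be the shortest path metric. Distinct nodes are at distance between 1 and $74n$.

A *scale* is one of the numbers $\lambda=1,2,4,\dots,2^{\lceil\log_2(74n)\rceil}$. There are at most $3\Lambda$ scales. Define

$$Z_{u,\lambda}(H,x)=\sum_{w\in V}e^{-d_{H,x}(u,w)/\lambda},\qquad \Phi(H,x)=\sum_\lambda\sum_{u\in V}\ln Z_{u,\lambda}(H,x).$$

The number $Z_{u,\lambda}$ is a smoothed count of the nodes near $u$. It lies between 1 and $2n$, so

$$0\le\Phi\le6n\Lambda^2.\tag{2}$$

Every distance is a minimum of concave functions of $x$ and is therefore concave. It follows that $\Phi(H,\cdot)$ is convex.

The phase passes through *stages* $t=0,1,\dots,T$. We have $H_0=M$, and $H_{t+1}$ is $H_t$ with one new pair, so $T\le n^2$. Whenever a set $H_t$ is formed, we test for the primal exit. If it is not available, we compute $x^t\in K(H_t)$ with

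$$\Phi_t:=\Phi(H_t,x^t)\le\min_{x\in K(H_t)}\Phi(H_t,x)+n^{-2}.\tag{3}$$

This step uses no bids, and it takes polynomial time. Indeed, the ellipsoid method minimizes a convex function to inverse polynomial accuracy over an explicit polytope that contains a known unit cube, provided that the function has a polynomial Lipschitz constant and can be evaluated to any accuracy in polynomial time [7, Chapter 4]. These conditions hold by Lemma 1 and because $|\ell'|\le2$ on $[1,40n]$. By moving slightly toward the center of the cube and rounding, we obtain a feasible $x^t$ with $O(\log n)$ bits per coordinate. Thus all numbers keep polynomial size from one phase to the next.

### 2.3. Short pairs and certificates

Write $d_t=d_{H_t,x^t}$. The relative price movement of two nodes between stages $\tau$ and $t$ is

$$D_{\tau,t}(u,v)=\big|(x^t_u-x^t_v)-(x^\tau_u-x^\tau_v)\big|.$$

At each stage, choose rational *margins* with

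$$\delta\,d_t(i,j)\le m_t(i,j)\le2\delta\,d_t(i,j).$$

A pair is *short at stage $t$* if it is not in $H_t$ and $\sigma_{ij}(x^t)\le m_t(i,j)$. Only pairs that are short at the current stage are added to $H$. Since $m_t\le n$, an added pair has $\sigma_{ij}\le37n$ throughout the box $[-9n,9n]^V$, as required above.

One bid finds a short pair at a given node or shows that there is none. To see this, note that for any threshold $h_{ij}$,

$$b_{ij}\le h_{ij}\iff a_{ij}-\big[\pi_i+p_j+\epsilon(1-h_{ij})\big]\ge0.\tag{4}$$

We quote the bracketed numbers to the bidder, with $h_{ij}=m_t(i,j)-x^t_j+x^t_i$. For pairs that are to be excluded we quote $C+1$. The sign of the best value gives the answer.

A *certificate* for a node $v$ is a nonempty set $S$ of past or current stages such that no pair at $v$ is short at every stage in $S$. Until Section 4, each certificate consists of a single stage. A node holds at most one certificate, and holds none when the phase begins.

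A pair $(i,j)$ is *safe at stage $t$* if $i$ or $j$ holds a certificate $S$ with

$$D_{\tau,t}(i,j)\le m_\tau(i,j)\quad\text{for all }\tau\in S.\tag{5}$$

Safety can be checked without bids.

A safe pair satisfies $\sigma_{ij}(x^t)>0$. Indeed, it is not short at some $\tau\in S$. Then either it belongs to $H_\tau\subseteq H_t$, or $\sigma_{ij}(x^\tau)>m_\tau(i,j)$ and (5) applies. Consequently we can take the dual exit when all $n^2$ pairs are safe. Until the phase ends, we repeat the following task.

*Bidding step.* Select any pair $(i,j)$ that is unsafe at the current stage $t$. Look for a short pair with one forward bid by $i$ and one reverse bid by $j$.

*Update step.* If a short pair is found, add one such pair to $H$ and pass to the next stage. Otherwise give both $i$ and $j$ the certificate $\{t\}$.

## 3. The number of bids

**Proposition 1.** *For every problem with integer benefits of magnitude at most $C$, the algorithm of Section 2 finds an optimal complete assignment or determines that no complete assignment exists. It is deterministic, runs in polynomial time, and makes $O(n\log^8n\,\log(nC))$ forward and reverse bids.*

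No deterministic algorithm can make do with fewer than $n-1$ bids. Suppose that all pairs are admissible with zero benefit. After $n-2$ bids, two persons and an object have not bid. One of the two pairs they form is absent from the output. Raising its benefit to 1 changes no answer and makes the output wrong.

The difficulty in proving Proposition 1 is that one new pair may move all the prices. We attach a vector to each node, show that almost every task is accounted for by a noticeable movement of one of these vectors, and bound the total squared movement by the growth of $\Phi$.

Let $\chi(\theta)=\cos\theta+\sqrt{-1}\,\sin\theta$. For a stage $t$, a node $u$ and a scale $\lambda$, define a probability distribution on $V$ and a unit vector in $\mathbb C^V$ by

$$q^t_{u,\lambda}(w)=\frac{e^{-d_t(u,w)/\lambda}}{Z_{u,\lambda}(H_t,x^t)},\qquad 
\psi^t_{u,\lambda}(w)=\sqrt{q^t_{u,\lambda}(w)}\ \chi\Big(\frac{x^t_w-x^t_u}{\lambda}\Big).$$

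Let $\Psi^t_u$ be the concatenation of the vectors $\psi^t_{u,\lambda}$ over all scales.

**Lemma 2.** *Let $u\ne v$ and $\tau<t$. Suppose that*

$$D_{\tau,t}(u,v)\ge\delta\,d_\tau(u,v)\qquad\text{or}\qquad d_t(u,v)\le6\delta\,d_\tau(u,v).$$

*Then*

$$\|\Psi^t_u-\Psi^\tau_u\|^2+\|\Psi^t_v-\Psi^\tau_v\|^2\ge\delta^2/100 .$$

**Proof.** At any stage and scale,

$$\langle\psi_u,\psi_v\rangle=\rho\,\chi\Big(\frac{x_v-x_u}{\lambda}\Big),\qquad\text{where }\rho=\sum_w\sqrt{q_u(w)q_v(w)}.$$

We have

$$e^{-d(u,v)/\lambda}\le\rho\le2n\,e^{-d(u,v)/(2\lambda)}.\tag{6}$$

For the lower bound, the triangle inequality gives $q_v(w)\ge e^{-2d(u,v)/\lambda}q_u(w)$. For the upper bound, use $Z\ge1$ and $d(u,w)+d(v,w)\ge d(u,v)$. Let $\zeta$ and $\zeta'$ denote the inner products at stages $\tau$ and $t$.

In the first case, write $D=D_{\tau,t}(u,v)$ and take the least scale $\lambda\ge\max\{d_\tau(u,v),D\}$. Then $|\zeta|\ge1/e$. The arguments of $\zeta$ and $\zeta'$ differ by $D/\lambda\in[\delta/2,1]$. Therefore

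$$|\zeta-\zeta'|\ge e^{-1}\sin(\delta/2)\ge\delta/7 .$$

In the second case, take the least scale $\lambda\ge d_t(u,v)$. Then $\lambda\le12\delta\,d_\tau(u,v)$. By (6), $|\zeta'|\ge1/e$ and $|\zeta|\le2ne^{-2\Lambda}\le e^{-4}$. Again $|\zeta-\zeta'|\ge\delta/7$.

Since the $\psi$ are unit vectors,

$$|\zeta-\zeta'|\le\|\psi^t_{u,\lambda}-\psi^\tau_{u,\lambda}\|+\|\psi^t_{v,\lambda}-\psi^\tau_{v,\lambda}\|.$$

The squares of the two terms on the right thus sum to at least $\delta^2/98$. □

For the next two lemmas fix $\tau<t$, and put

$$\bar x=\tfrac12(x^\tau+x^t),\qquad \bar d=d_{H_\tau,\bar x},\qquad \mu=\tfrac12(d_\tau+d_t),\qquad \eta=\bar d-\mu .$$

Because $K(H_t)\subseteq K(H_\tau)$, all three points $x^\tau$, $x^t$ and $\bar x$ belong to $K(H_\tau)$. The curvature of $\ell$ makes the distance between two nodes exceed its average at the midpoint whenever their relative price has moved.

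**Lemma 3.** *For all nodes $u,w$ we have $\eta(u,w)\ge0$ and*

$$D_{\tau,t}(u,w)^2\le8\Lambda\,\eta(u,w)\,\bar d(u,w).$$

**Proof.** Assume $u\ne w$, the other case being trivial. Let $\sigma,\sigma'\in[1,40n]$ have mean $\bar\sigma$, and put $h=|\sigma-\sigma'|/2$. By (1) and the convexity of the reciprocal,

$$\ell(\bar\sigma)-\frac{\ell(\sigma)+\ell(\sigma')}2=\frac1{2\Lambda}\int_{-h}^{h}\frac{h-|y|}{\bar\sigma+y}\,dy\ \ge\ \frac{(\sigma-\sigma')^2}{8\Lambda\bar\sigma}.$$

Sum this inequality over a path $P$ that attains $\bar d(u,w)$. The path is present at both stages, so its lengths at $x^\tau$ and $x^t$ are at least $d_\tau(u,w)$ and $d_t(u,w)$. With $c_e=|\sigma_e(x^t)-\sigma_e(x^\tau)|$, the Cauchy–Schwarz inequality gives

$$\eta(u,w)\ge\frac1{8\Lambda}\sum_{e\in P}\frac{c_e^2}{\sigma_e(\bar x)}\ge\frac{\big(\sum_{e\in P}c_e\big)^2}{8\Lambda\sum_{e\in P}\sigma_e(\bar x)}.$$

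Each $c_e$ is the relative price movement of the two ends of $e$, so $\sum c_e\ge D_{\tau,t}(u,w)$. By (1), $\sum\sigma_e(\bar x)\le\bar d(u,w)$. □

The following stability estimate is the main step. It holds for any two stages, however far apart. Put

$$B_t=40\Lambda^2\big(\Phi_t+3t/n^2\big).$$

**Lemma 4.** *For all stages $\tau<t$,*

$$\sum_{u\in V}\|\Psi^t_u-\Psi^\tau_u\|^2\le B_t-B_\tau .$$

*In particular $B_t$ is nondecreasing. Moreover $B_T-B_0=O(n\Lambda^4)$.*

**Proof.** Fix $u$ and $\lambda$. Let $Z$, $Z'$ and $\bar Z$ be the values of $Z_{u,\lambda}$ for the metrics $d_\tau$, $d_t$ and $\bar d$. Write $\mu_w$, $\eta_w$ and $D_w$ for $\mu(u,w)$, $\eta(u,w)$ and $D_{\tau,t}(u,w)$. Put

$$\omega_w=\sqrt{q^\tau_{u,\lambda}(w)\,q^t_{u,\lambda}(w)}=\frac{e^{-\mu_w/\lambda}}{\sqrt{ZZ'}},\qquad G_{u,\lambda}=\ln\frac{\sqrt{ZZ'}}{\bar Z}.$$

Then $\sum_w\omega_w\le1$ and $e^{-G_{u,\lambda}}=\sum_w\omega_we^{-\eta_w/\lambda}$. We use $G\ge1-e^{-G}$, and $1-e^{-y}\ge\frac12\min\{1,y\}$ for $y\ge0$, to obtain

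$$G_{u,\lambda}\ge\Big(1-\sum_w\omega_w\Big)+\frac12\sum_w\omega_w\min\{1,\eta_w/\lambda\}.\tag{7}$$

On the other hand,

$$\|\psi^t_{u,\lambda}-\psi^\tau_{u,\lambda}\|^2=2-2\sum_w\omega_w\cos\frac{D_w}{\lambda}
\le2\Big(1-\sum_w\omega_w\Big)+\sum_w\omega_w\min\Big\{4,\frac{D_w^2}{\lambda^2}\Big\}.\tag{8}$$

Nodes with $\mu_w>4\Lambda\lambda$ have $\omega_w\le e^{-4\Lambda}$. Together they contribute at most $8ne^{-4\Lambda}$ to the last sum. Every other node satisfies

$$\min\{4,D_w^2/\lambda^2\}\le40\Lambda^2\min\{1,\eta_w/\lambda\}.$$

This is immediate if $\eta_w>\lambda$. If $\eta_w\le\lambda$, then $\bar d(u,w)=\mu_w+\eta_w\le5\Lambda\lambda$, and it follows from Lemma 3. Comparing (7) and (8), we get

$$\|\psi^t_{u,\lambda}-\psi^\tau_{u,\lambda}\|^2\le80\Lambda^2G_{u,\lambda}+8ne^{-4\Lambda}.\tag{9}$$

Now sum over $u$ and $\lambda$. Since $\bar x\in K(H_\tau)$, condition (3) at stage $\tau$ gives

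$$\sum_{u,\lambda}G_{u,\lambda}=\frac{\Phi_\tau+\Phi_t}2-\Phi(H_\tau,\bar x)\le\frac{\Phi_t-\Phi_\tau}2+n^{-2}.$$

The last terms in (9) add up to at most $48n^2\Lambda e^{-4\Lambda}\le\Lambda^2/n^2$. The total is therefore at most

$$40\Lambda^2(\Phi_t-\Phi_\tau)+81\Lambda^2/n^2\le B_t-B_\tau .$$

The bound on $B_T-B_0$ follows from (2) and $T\le n^2$. □

Different nodes renew their certificates at different times, so we need a version of Lemma 4 in which each node has its own time intervals.

**Lemma 5.** *For each node $u$, let $\mathcal I_u$ be a family of intervals $[\tau,t]\subseteq[0,T]$ with integer endpoints $\tau<t$ and disjoint interiors. Then*

$$\sum_u\sum_{[\tau,t]\in\mathcal I_u}\|\Psi^t_u-\Psi^\tau_u\|^2=O(n\Lambda^6).$$

**Proof.** We may assume $T\ge1$. Consider the dyadic intervals $[k2^r,(k+1)2^r]$ contained in $[0,T]$. They have $L=1+\lfloor\log_2T\rfloor=O(\Lambda)$ different lengths.

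Each interval in $\mathcal I_u$ splits into at most $2L$ dyadic intervals. By the Cauchy–Schwarz inequality, its squared movement is at most $2L$ times the sum of theirs. For a given $u$, no dyadic interval is used twice.

By Lemma 4, the squared movements of all nodes over all dyadic intervals of one length sum to at most $B_T-B_0$. The total is thus at most $2L^2(B_T-B_0)$. □

We now count tasks. For use in Section 4, we state the count in terms of three properties only.

(i) A task starts with a pair that is unsafe at the current stage.

(ii) A completed task does one of two things. It adds a pair that is short at the stage when it is added, or it gives both of its nodes certificates consisting of stages no earlier than its start. Certificates change in no other way.

(iii) Two tasks with a common node do not overlap in time.

**Lemma 6.** *Under* (i)–(iii), *a phase completes $O(n\Lambda^8)$ tasks.*

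**Proof.** Suppose that $(i,j)$ is added at a stage $t<T$. Then $\sigma_{ij}(x^t)\le2\delta d_t(i,j)$. If $D_{t,t+1}(i,j)<\delta d_t(i,j)$, the new edge gives

$$d_{t+1}(i,j)\le2\sigma_{ij}(x^{t+1})\le6\delta\,d_t(i,j).$$

So one of the two hypotheses of Lemma 2 holds for stages $t$ and $t+1$. By Lemma 4, $B_{t+1}-B_t\ge\delta^2/100$. Hence $T=O(n\Lambda^6)$, and at most $T+1$ tasks add a pair.

Call the other completed tasks *certifying*. At most $2n$ of them give some node its first certificate. Consider any remaining one, started at stage $t$ with the pair $(i,j)$. The pair was unsafe, so the certificates of $i$ and of $j$ each contained a stage violating (5). Let $\tau$ be the later of these two stages. Then $\tau<t$ and

$$D_{\tau,t}(i,j)>\delta\,d_\tau(i,j).$$

Put $[\tau,t]$ into both $\mathcal I_i$ and $\mathcal I_j$.

By (ii) and the choice of $\tau$, for each of the two nodes the stage $\tau$ is no earlier than the start of that node's preceding certifying task. With (iii), this shows that the intervals in each family $\mathcal I_u$ have disjoint interiors. By Lemma 2, every task considered contributes at least $\delta^2/100$ to the sum in Lemma 5. There are therefore $O(n\Lambda^6/\delta^2)=O(n\Lambda^8)$ of them. □

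**Proof of Proposition 1.** The tasks of Section 2.3 satisfy (i)–(iii), and each uses two bids. While neither exit is available, $x^t$ exists by Lemma 1 and some pair is unsafe, so another task can be carried out. By Lemma 6, the phase reaches an exit after $O(n\log^8n)$ bids. After $O(\log(nC))$ phases the gap is below 1, and $M$ is optimal for the extended problem. All computations between bids take polynomial time. □

## 4. The totally asynchronous version

We now let any number of processors perform tasks concurrently. They share a record containing the stages computed so far and the certificates. Updates of this record are atomic, including the passage to a new stage. Bids are computed outside these updates and may be reported after arbitrarily many further stages.

A reported pair may no longer be short when it arrives, and the bid is then wasted. One change of the record could spoil the bids of all processors at once. We limit this loss by letting each bidder choose at random among its short pairs.

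A free processor selects an unsafe pair $(i,j)$ such that neither node belongs to a running task. It performs the following *search* for $v=i$ and then for $v=j$.

(a) Let $S$ consist of the current stage.

(b) Call a pair at $v$ a *candidate* if it is short at every stage in $S$. Draw a candidate uniformly at random, or find that there is none. The result is reported after some delay, say at stage $t'$.

(c) If there is no candidate, the search succeeds. If the drawn candidate is short at stage $t'$, add it to $H$ and end the task. Otherwise add $t'$ to $S$ and return to (b).

If both searches succeed, their final sets $S$ become the certificates of $i$ and $j$. The exits are tested after every update. When a phase ends, its running tasks are abandoned without waiting for their reports.

A draw takes $O(\log n)$ bids. Apply (4) with the minimum of the thresholds over $S$, excluding pairs that were in $H$ at a stage in $S$. One bid then tells whether a given set of partners of $v$ contains a candidate. Order the partners at random, and locate the first candidate by bisection.

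We make two assumptions on the schedule.

**Assumption 1.** Every draw is eventually reported, and every running task eventually takes its next step. If the phase is not over and no task is running, one is eventually started.

**Assumption 2.** The choice of pairs and the order of events may depend on the problem and on everything already reported, but not on the random choices in draws that are still unreported.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let updates of the shared record be atomic. The asynchronous algorithm always terminates, and it finds an optimal complete assignment or determines that no complete assignment exists. Its expected number of forward and reverse bids is $O(n\log^{10}n\,\log(nC))$, regardless of the number of processors and the length of the delays.*

**Proof.** Fix a phase. A successful search produces a certificate as defined in Section 2.3, so both exits remain valid. Properties (i)–(iii) hold, and at most $n$ tasks are abandoned. By Lemma 6, the phase has $O(n\Lambda^8)$ tasks on every run.

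Each return to step (b) removes at least the drawn pair from the candidates, so every search is finite. By Assumption 1, the phase reaches an exit.

It remains to count draws. At most $n$ are unreported when the phase ends, and at most two per task find no candidate. Call any other draw *fresh* if more than half of its candidates are short at the stage when it is reported. Otherwise call it *stale*.

A stale draw either ends the task or reduces the number of candidates by at least half. A search therefore has at most $1+\log_2n$ stale draws.

By Assumption 2, the drawn pair is uniform among its candidates, given everything that precedes the report. Whether the draw is fresh is determined by that same history. Thus a fresh draw adds a pair to $H$ with conditional probability above $1/2$. The expected number of fresh draws is at most twice the expected number of added pairs.

Altogether, the phase has $O(n\Lambda^9)$ draws in expectation, and each uses $O(\Lambda)$ bids. Summing over the phases gives the bound. □

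## 5. Conclusions

When persons and objects can both bid, at prices chosen separately for each bid, the number of bids needed for an optimal assignment is linear in $n$ up to logarithmic factors. Under the assumptions of Section 4, this remains true in expectation when any number of processors bid from outdated prices. Both results rest on one estimate: at the minimizer of a suitable convex potential, the prices near a typical node change significantly only a polylogarithmic number of times in a scaling phase.

Our bounds concern the number of bids. The algorithm solves a convex program at every stage, and we have not proved a bound on its parallel speedup. The analysis also uses reverse bids in an essential way, because Lemma 6 renews the certificates at both ends of an unsafe pair. We leave open whether forward bids alone can achieve a nearly linear bound for nonsymmetric problems.
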